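\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{One-Round Backup Placement via Two Disjoint Arcs,\\ with Applications to Matching and Self-Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the backup placement problem every vertex of a network selects a neighbor, and no vertex should be selected too often. Barenboim and Oren proved that if every vertex selects its next neighbor in the circular order of IDs, then in a graph of neighborhood independence at most $c$ no vertex is selected more than $c$ times. We give a simpler proof of this theorem. The endpoints of an edge cut the circle into two disjoint arcs, and each endpoint selects from its own arc. Hence the selection is a proper coloring, each of whose color classes lies in one neighborhood.

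The same observation simplifies their main application, a deterministic $(2+\epsilon)$-approximation to maximum matching in $O(\log^* n)$ rounds, for constant $c$ and $\epsilon$. If every vertex selects its next $\lceil c/\epsilon\rceil$ neighbors, then any maximal matching of the selected edges already has this ratio. One maximal matching computation and one double count thus replace their iterative procedure and its analysis.
\end{abstract}

\section{Introduction}

{\bf Background:} A network is a finite simple undirected graph $G=(V,E)$ on $n$ vertices, which have distinct IDs of $O(\log n)$ bits and exchange messages with their neighbors in synchronous rounds. In the \emph{backup placement} problem of Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{HKPR}, each vertex $v$ selects a member of its neighborhood $\Gamma(v)$ to hold a copy of its data. (Isolated vertices select nothing.) The \emph{load} of a vertex is the number of vertices that select it, and the maximum load should be small. The \emph{neighborhood independence} $I(G)$ is the largest size of an independent set that lies inside some $\Gamma(v)$.

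For graphs with $I(G)\le c$, Barenboim and Oren first achieved load $2c+1$ in a constant number of rounds \cite{BOfast}. They then showed that a one-round rule, called \emph{next-modulo}, achieves load $c$ \cite[Theorem 2.1]{BO}. This is the theorem that we reprove. Their proof takes two adjacent vertices that supposedly select the same vertex $u$. It distinguishes three cases by the position of $u$ among the three IDs, and then compares the other two IDs. A version of this comparison for a linear order appears in \cite[Lemma 2.3]{BOfast}.

The closest later proof that we know is that of Oren and Barenboim \cite[Theorem 1]{OB}, who let each vertex select its next $K$ neighbors and bound the load by $cK$. They avoid the three cases by cutting the circle at $u$. They order the vertices that select $u$, bound the number of later neighbors of each, and extract an independent set greedily.\footnote{Theorem numbers and descriptions of proofs refer to the arXiv texts of \cite{BO,BOfast,OB}. The one-round result also appears in the journal article \cite{BOjournal}.}

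\medskip\noindent
{\bf Our Results:} Both \cite{BO} and \cite{OB} fix the selected vertex $u$ and ask how its selectors are ordered relative to it. We look at a single edge instead, and cut the circle at its two endpoints. This shows at once that the endpoints make different selections (Theorem \ref{thm:main}). The independence of the selectors of $u$ is implicit in the earlier proofs, and our contribution is this direct reason for it. The argument treats the two endpoints symmetrically and involves no third vertex, so there are no cases to distinguish and no selectors to order. It proves the same bound $c$ for the same algorithm, on all graphs with $I(G)\le c$ and for all assignments of IDs.

The two arcs also shorten the route to the second result of \cite{BO}, a $(2+\epsilon)$-approximate maximum matching in $O(\log^* n)$ rounds for constant $c$ and $\epsilon$. There, backup placement and maximal matching are applied repeatedly to a shrinking residual graph. We show that a single maximal matching suffices if each vertex selects $\lceil c/\epsilon\rceil$ neighbors (Theorems \ref{thm:ratio} and \ref{thm:time}). Here we obtain their guarantee by a different algorithm. Its running time is $O(c^2/\epsilon+\log^* n)$, whereas theirs depends only logarithmically on $1/\epsilon$. Since it has no iterations, it carries over directly to the synchronous self-stabilizing setting, given a self-stabilizing maximal matching algorithm (Theorem \ref{thm:ss}).

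The rule of selecting $K$ successors is taken from \cite{OB}. The general plan of marking a few edges per vertex and then running a bounded-degree matching algorithm was used by Solomon \cite{Sol} for bounded arboricity. Milenkovi\'c and Solomon \cite{MS} used it for bounded neighborhood independence, with random marks, and reached the better ratio $1+\epsilon$ with high probability. Everything in this paper is deterministic.

\medskip\noindent
{\bf Graphs with bounded independence:} A graph satisfies $I(G)\le c$ exactly when it has no induced star with $c+1$ leaves. Claw-free graphs, and line graphs in particular, satisfy this with $c=2$, and unit disk graphs satisfy it with $c=5$. The condition places no restriction on the degrees, as a clique has $c=1$.

\section{The Backup Placement Algorithm and its Analysis}

The operation \emph{next-modulo} of \cite{BO} returns the neighbor of $v$ with the least ID above $ID(v)$. If no neighbor has a larger ID than $v$, it returns the neighbor with the least ID. Equivalently, place all the vertices on a circle, clockwise by increasing ID. Then $v$ walks clockwise and selects the first neighbor that it meets. We denote this neighbor by $f(v)$. The IDs of $\Gamma(v)$ suffice to find it, so Algorithm \ref{alg:bp} takes one round.

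\begin{algorithm}[H]
\caption{Next-modulo backup placement \cite{BO}}
\label{alg:bp}
\begin{algorithmic}[1]
\For{every non-isolated vertex $v$, in parallel}
\State $f(v)\gets$ the first neighbor of $v$ clockwise from $v$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $(v,w]$ for the clockwise arc from $v$ to $w$, which excludes $v$ and includes $w$.

\begin{theorem}
\label{thm:main}
If $I(G)\le c$, then in Algorithm \ref{alg:bp} every vertex is selected by at most $c$ vertices.
\end{theorem}
\begin{proof}
For every edge $vw$, the walk of each endpoint stops no later than the other endpoint, so
\[
f(v)\in(v,w] \qquad\text{and}\qquad f(w)\in(w,v].
\]
These arcs are disjoint, so $f(v)\ne f(w)$. Hence the vertices that select any given vertex $u$ form an independent subset of $\Gamma(u)$, which has size at most $c$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\tikzstyle{vertex}=[circle,fill=black!20,minimum size=16pt,inner sep=1pt]
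\draw[->,very thick,blue] (166:1.6) arc (166:13:1.6);
\draw[->,very thick,red,dashed] (-14:1.6) arc (-14:-167:1.6);
\node[vertex] (v) at (180:1.6) {$v$};
\node[vertex] (w) at (0:1.6) {$w$};
\draw (v) -- (w);
\fill (125:1.6) circle (2.5pt);
\node at (125:2.1) {$f(v)$};
\fill (-55:1.6) circle (2.5pt);
\node at (-55:2.1) {$f(w)$};
\node[blue] at (0,0.8) {$(v,w]$};
\node[red] at (0,-0.8) {$(w,v]$};
\end{tikzpicture}
\caption{The endpoints of an edge select from disjoint arcs.}
\end{figure}

The bound cannot be improved, since all $c$ leaves of the star $K_{1,c}$ must select its center.

\section{Maximum Matching Approximation from a Single Maximal Matching}

A \emph{matching} is a set of pairwise disjoint edges. It is \emph{maximal} in a graph if no edge of that graph can be added to it. Let $\mu(G)$ be the largest size of a matching of $G$. A matching $M$ is an \emph{$\alpha$-approximation} if $\mu(G)\le\alpha|M|$.

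Fix an integer $K\ge1$. As in \cite{OB}, each vertex $v$ now selects the set $S(v)$ of the first $K$ neighbors on its clockwise walk, or all its neighbors if it has fewer than $K$. Let $H$ be the spanning subgraph of $G$ that contains an edge whenever at least one of its endpoints selects the other. Algorithm \ref{alg:mm} returns a maximal matching of $H$.

\begin{algorithm}[H]
\caption{Matching approximation, given $c\ge 1$ and $0<\epsilon\le1$}
\label{alg:mm}
\begin{algorithmic}[1]
\State $K\gets\lceil c/\epsilon\rceil$
\State every vertex $v$ computes $S(v)$ and notifies its members; this defines $H$
\State \Return a maximal matching of $H$
\end{algorithmic}
\end{algorithm}

The argument of Theorem \ref{thm:main} applies to every edge that is left out of $H$.

\begin{lemma}
\label{lem:arcs}
If $vw$ is an edge of $G$ but not of $H$, then $S(v)$ and $S(w)$ are disjoint sets of size $K$.
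\end{lemma}
\begin{proof}
Neither endpoint selects the other, so each makes $K$ selections before it reaches the other. Thus $S(v)\subseteq(v,w]$ and $S(w)\subseteq(w,v]$.
\end{proof}

\begin{theorem}
\label{thm:ratio}
If $I(G)\le c$, then every maximal matching $M$ of $H$ satisfies $\mu(G)\le(2+c/K)|M|$. In particular, Algorithm \ref{alg:mm} returns a $(2+\epsilon)$-approximation.
\end{theorem}
\begin{proof}
Call a vertex \emph{matched} if it lies on an edge of $M$, and \emph{free} otherwise. By maximality, no edge of $H$ joins two free vertices. Fix a maximum matching of $G$, and let $r$ be the number of its edges with both endpoints free. Each of its other edges contains one of the $2|M|$ matched vertices, so $\mu(G)\le 2|M|+r$.

The $r$ edges are not in $H$. By Lemma \ref{lem:arcs}, each of their $2r$ endpoints selects $K$ vertices, and these are all matched. By the same lemma, two free vertices that select a common vertex are not adjacent in $G$. So each matched vertex is selected by at most $c$ free vertices. Counting these selections gives $2rK\le 2|M|c$, that is, $r\le (c/K)|M|$.
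\end{proof}

For the running time we need a bound on the maximum degree $\Delta(H)$. The next lemma and its argument are essentially \cite[Theorem 1]{OB}, and we include the proof for completeness.

\begin{lemma}
\label{lem:deg}
If $I(G)\le c$, then $\Delta(H)\le(c+1)K$.
\end{lemma}
\begin{proof}
List the vertices that select $u$ in clockwise order, starting from $u$. A listed vertex meets its later neighbors in the list before it meets $u$, so it selects them as well, and there are at most $K-1$ of them. Coloring the list greedily from its end therefore splits it into at most $K$ independent subsets of $\Gamma(u)$. Thus at most $cK$ vertices select $u$, and $u$ itself selects at most $K$.
\end{proof}

\begin{theorem}
\label{thm:time}
If $I(G)\le c$, then Algorithm \ref{alg:mm} can be implemented deterministically in $O(c^2/\epsilon+\log^* n)$ rounds. For constant $c$ and $\epsilon$ this is $O(\log^* n)$.
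\end{theorem}
\begin{proof}
Two rounds suffice to construct $H$. The deterministic algorithm of Panconesi and Rizzi \cite{PR} finds a maximal matching in $O(\Delta+\log^* n)$ rounds in any $n$-vertex graph of maximum degree at most $\Delta$. We run it on $H$, with $\Delta=(c+1)K=O(c^2/\epsilon)$ by Lemma \ref{lem:deg}.
\end{proof}

\section{Self-Stabilization in Graphs of Bounded Neighborhood Independence}

We use the synchronous version of Dijkstra's model \cite{Dij} that is considered in \cite{BO}. The ID and the program of each vertex, including its parameters, are kept in fault-free memory. All other memory may be corrupted arbitrarily. An algorithm \emph{stabilizes within $t$ rounds} if its output is correct after $t$ fault-free rounds and stays correct until the next fault.

As observed in \cite{BO}, the selection $f(v)$ depends only on IDs. Repeating Algorithm \ref{alg:bp} in every round therefore stabilizes within one round, and by Theorem \ref{thm:main} the load is then at most $c$ whenever $I(G)\le c$. The graph $H$ also depends only on IDs. So the composition that gives ratio $c+1$ in \cite[Theorem 4.2]{BO} gives ratio $2+\epsilon$ when it is applied to $H$.

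\begin{theorem}
\label{thm:ss}
Let $A$ be a maximal matching algorithm that stabilizes within $T(\Delta,n)$ rounds on all $n$-vertex graphs of maximum degree at most $\Delta$. For every $c\ge1$ and $0<\epsilon\le1$, there is a $(2+\epsilon)$-approximation algorithm for maximum matching in graphs with $I(G)\le c$ that stabilizes within $T\bigl((c+1)\lceil c/\epsilon\rceil,\,n\bigr)+2$ rounds.
\end{theorem}
\begin{proof}
Let $K=\lceil c/\epsilon\rceil$. In every round, each vertex $v$ sends each neighbor its ID, together with a bit that says whether this neighbor is in its stored set $S(v)$. From the messages it receives, $v$ recomputes $S(v)$ and its edges in $H$. In parallel, it runs $A$ on those edges. All sets $S(v)$ are correct after one fault-free round. After two, every vertex knows its edges in $H$, and these no longer change. From then on $A$ runs on $H$ from some arbitrary state. By Lemma \ref{lem:deg} it stabilizes to a maximal matching of $H$ within $T((c+1)K,n)$ further rounds, and Theorem \ref{thm:ratio} gives the ratio.
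\end{proof}

\end{document}
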